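\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\rad}{Rad}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-free Regularity in the Flow-induced Function Spaces\\
for Parabolic and Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

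\begin{document}
\maketitle

\begin{abstract}
A function space for neural networks is of use in scientific computing only if the solutions of high dimensional partial differential equations lie in it with moderate norm. E, Ma and Wu asked whether such solutions belong to the Barron space or to the flow-induced spaces. We answer this question for parabolic equations, leaving the width of the flow unrestricted. Linear and semilinear equations with variable, possibly degenerate diffusion preserve the flow-induced spaces, with constants independent of the dimension and with no smallness assumption. Conversely, under mild invariance conditions every space with this property contains a flow-induced space, and the Barron norm can become exponentially large in an arbitrarily short time. For quasilinear systems with additive noise, the flow-induced norm stays bounded exactly as long as a classical Lipschitz norm does. This yields estimates on every finite time interval for Hamilton--Jacobi--Bellman equations of convex many-agent control. In particular, each optimal feedback is approximated to accuracy $\eps$ with $O(\eps^{-2-\delta})$ parameters, however many agents there are.
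\end{abstract}

\section{Introduction}

The error analysis of a numerical method for partial differential equations (PDEs) has two halves. Approximation theory bounds the error by a norm of the solution. Regularity theory bounds that norm by the data. For finite elements, both halves are carried out in Sobolev spaces.

For neural networks, E, Ma and Wu \cite{EMW} developed the first half. They attached the Barron space to two-layer networks and the flow-induced spaces to residual networks. They left the second half as a question, and suggested that a variant of the flow-induced spaces should work at least for linear parabolic equations. The question is a quantitative one. In a fixed dimension, every sufficiently smooth function lies in all of these spaces. What matters is how the norm of the solution depends on the dimension $d$.

This paper supplies such a regularity theory. Our results are as follows.
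\begin{enumerate}
\item Linear and semilinear parabolic equations preserve the flow-induced spaces, with constants independent of $d$. The diffusion may be variable and degenerate, and neither the data nor the time need be small (Theorem~\ref{thm:direct}).
\item These spaces are the smallest possible (Theorem~\ref{thm:inverse}). In the Barron space, the norm of a solution can be $e^{cd}$ for data of norm $O(1)$ (Theorem~\ref{thm:barron}).
\item For quasilinear systems with additive noise, the flow-induced norm is bounded independently of $d$ if and only if a classical Lipschitz norm is (Theorem~\ref{thm:criterion}). We verify this condition for Hamilton--Jacobi--Bellman (HJB) equations of convex control problems with $d$ heterogeneous agents (Theorem~\ref{thm:hjb}).
\end{enumerate}
The third result reduces a question about neural networks to an a priori estimate in which networks do not appear.

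The closest earlier work is by E and Wojtowytsch \cite{EW}, who treated the screened Poisson equation, the heat equation and a viscous Hamilton--Jacobi equation through their explicit solution formulas. Fourier methods give regularity in spectral Barron spaces for Schr\"odinger equations \cite{CLLZ} and for HJB equations with a large discount factor \cite{FL}. For elliptic equations with variable leading coefficients, \cite{CLL} obtains two-layer approximations whose size grows like $d^{O(\log(1/\eps))}$.

A second line of work bounds the size of approximating networks directly, by a polynomial in $d$ and $1/\eps$. It covers Kolmogorov equations \cite{JSW,GS} and semilinear heat equations \cite{HJKN}, recently also with residual networks \cite{MS}. These results allow the data to grow polynomially with $d$, but do not give dimension-free norm bounds. For gradient-dependent nonlinearities, the multilevel Picard analysis of \cite{HJK} needs the Lipschitz constants in the components of the gradient to have a bounded sum. When each of $d$ agents exerts a control of order one, that sum is of order $d$. Network approximation for such control problems has been studied through decay of sensitivity \cite{SSGK}, which reduces them to generic functions of a number of variables that grows with the accuracy. We obtain nearly the Monte Carlo rate.

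We should be clear about the scope. Our spaces are closures over all widths, whereas \cite{EMW} fixes the width. As in \cite{EMW}, the data are normalized in $\ell_1$, so the total influence on each coordinate is of order one. The equations are posed on $\RR^d$. We make no claim about training algorithms.

Section~\ref{sec:spaces} sets up the spaces and their calculus. Section~\ref{sec:linear} treats linear and semilinear equations, and Section~\ref{sec:quasi} treats quasilinear systems.

{\bf Notations}: We write $\sigma(t)=\max\{t,0\}$, $\Omega=[0,1]^d$ and $\tilde x=(x,1)$. A network is a finite acyclic ReLU network with skip connections and a linear output. Its size is the number of nonzero weights and biases. For $f$ on $\RR^d$, $\|f\|_\infty$ is the supremum over $\RR^d$, and
\[
\Lip(f)=\sum_{j=1}^d\|\partial_jf\|_\infty .
\]
Function norms of a vector-valued map are maxima over its components. Constants $C$ never depend on $d$, on the number of equations, or on the number of Brownian motions.

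\section{Flow-induced spaces of unrestricted width}\label{sec:spaces}

Here we collect the properties of the spaces that are needed later. In this and the following sections, the statements come first and the proofs form the last subsection.

\subsection{Definition of the spaces}

In \cite{EMW}, a flow-induced function has the form $f(x)=\alpha^Tz(x,1)$, where
\[
z(x,0)=(\tilde x,0)\in\RR^D,\qquad \dot z=\EE_{(U,W)\sim\rho_t}U\sigma(Wz).
\]
(We include the constant input.) The norm $\|f\|_{\cD_1}$ is the infimum of $|\alpha|^TN(1)$ over such representations, where $N(0)$ is the all-one vector and $\dot N=(\EE_{\rho_t}|U||W|)N$. To control the Rademacher complexity, \cite{EMW,EMWang} also charge a constant factor for each activation. We keep this factor as a parameter $\lambda\ge1$.

\begin{definition}
A set of functions is \emph{$\lambda$-stable} if it is convex, symmetric, closed under pointwise limits, and contains $\sigma(f)/\lambda$ whenever it contains $f$.
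\begin{itemize}
\item $\|\cdot\|_{\cD^\lambda}$ is the gauge of the smallest $\lambda$-stable set of functions on $\Omega$ that contains $x_1,\dots,x_d$ and $1$.
\item $[\,\cdot\,]_\lambda$ is the gauge of the smallest $\lambda$-stable set of functions on $\RR^d$ that contains $x_1,\dots,x_d$ and all constants.
\end{itemize}
\end{definition}

Concretely, assign to each path in a network the product of its absolute weights, times $\lambda$ for each activation on it. Both sets are the closures of the networks in which these numbers sum to at most one. Paths starting at a bias are counted in the first case and ignored in the second. Both sets consist of functions that are $1$-Lipschitz in the maximum norm. The analogous constructions at a fixed depth are studied in \cite{EWtree,NN}.

The seminorm $[\,\cdot\,]_\lambda$ is translation invariant, which makes it the convenient one for PDEs. It controls the norms of \cite{EMW} in the following sense.

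\begin{proposition}\label{prop:link}
(i) For $\lambda=1$, the unit ball of $\cD^\lambda$ is the uniform closure of the union, over all widths, of the sets $\{\|f\|_{\cD_1}\le1\}$.

(ii) For every $\lambda\ge1$, $\|f-f(0)\|_{\cD^\lambda}\le[f]_{3\lambda}$.
\end{proposition}

From now on $\lambda$ is arbitrary but fixed, and we write $[f]=[f]_\lambda$. Higher regularity is measured by
\[
\|f\|_{(k)}=\sum_{m=0}^k\ \sum_{j_1,\dots,j_m}\Big(\|\partial_{j_1}\cdots\partial_{j_m}f\|_\infty+[\partial_{j_1}\cdots\partial_{j_m}f]\Big).
\]

\begin{proposition}\label{prop:calc}
Let all the seminorms on the right-hand sides below be finite.
\begin{enumerate}
\item[(a)] $[\,\cdot\,]$ is lower semicontinuous under pointwise convergence, and $[\EE f]\le\EE[f]$ for an integrable random function $f$.
\item[(b)] There are $\pi_j(f)\ge\|\partial_jf\|_\infty$ with $\sum_j\pi_j(f)\le[f]$ such that, for every map $\Phi$,
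\[
[f\circ\Phi]\le\sum_j\pi_j(f)[\Phi_j].
\]
\item[(c)] For bounded $f$ and $g$, $[fg]\le4\lambda\big(\|f\|_\infty[g]+\|g\|_\infty[f]\big)$.
\item[(d)] For maps $\Phi$ and $\Psi$,
\begin{equation}\label{eq:tame}
[f\circ\Phi-f\circ\Psi]\le4\lambda\Lip(f)\,[\Phi-\Psi]+4\lambda\|f\|_{(1)}\|\Phi-\Psi\|_\infty\max\{[\Phi],[\Psi]\}.
\end{equation}
\end{enumerate}
\end{proposition}

What data do these norms admit? If $f(x)=\EE\,a\sigma(w^T\tilde x)$ is a Barron representation valid on $\RR^d$, then $[f]\le\lambda\EE|a|\|w\|_1$. In one variable, Taylor's formula gives $[f]\le|f'(0)|+\lambda\int|f''|$. By the chain rule and Proposition~\ref{prop:calc}, a tanh network of fixed depth whose weight matrices have bounded absolute row sums has all its norms $\|\cdot\|_{(k)}$ bounded, independently of $d$ and of the width.

\subsection{Approximation and Rademacher complexity}

The next proposition says what a norm bound buys. Its proof uses standard tools, namely multilevel sampling \cite{Giles} and contraction. Part (ii) is a version of the estimates in \cite{EMW,EMWang}.

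\begin{proposition}\label{prop:approx}
(i) For each $\beta\in(0,1/2)$ there is a $\lambda$ with the following property. For every $d$, every probability measure $\mu$ on $\Omega$, every $f$ and every $m\ge1$, some network $f_m$ of size at most $m$ satisfies
\[
\|f-f_m\|_{L^2(\mu)}\le\lambda\|f\|_{\cD^\lambda}\,m^{-\beta}.
\]
(ii) If $\lambda\ge4$, then $\rad_n\{f:\|f\|_{\cD^\lambda}\le Q\}\le2Q\sqrt{2\ln(2d+2)/n}$.
\end{proposition}

\subsection{Proofs}

\subsubsection{Proof of Proposition~\ref{prop:link}}
(i) By induction, the $i$-th component of each Picard iterate of the flow has $\cD^1$ norm at most $N_i(t)$ at time $t$. The iterates converge, so $\|f\|_{\cD^1}\le\|f\|_{\cD_1}$.

Conversely, take a network of path norm at most one. By homogeneity, write it as $\sum_i\alpha_if_i$ with $\|\alpha\|_1\le1$, where the first $d+1$ functions are the inputs and the other $J$ are $f_j=\sigma(\sum_{i<j}w_{ji}f_i)$, with $\sum_i|w_{ji}|\le1$. Put $K_i=1$ for inputs and $K_i=K$ otherwise. Split $[0,1]$ into $J$ equal intervals, one for each neuron in order. On the interval of neuron $j$, move only $z_j$, according to
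\[
\dot z_j=JK\sigma\Big(\sum_{i<j}w_{ji}z_i/K_i\Big).
\]
Then $z_j(1)=Kf_j$ and $N_j(1)/K=1/K+\sum_i|w_{ji}|N_i(1)/K_i$. By induction this is at most $1+J/K$. So the $\cD_1$ norm is at most $1+J/K$, and we let $K\to\infty$.

(ii) It suffices to check that $\{f:\|f-f(0)\|_{\cD^\lambda}\le1\}$ is $3\lambda$-stable. For $f$ in this set, $|f-f(0)|\le1$ on $\Omega$. If $|f(0)|\ge1$, then $\sigma(f)-\sigma(f(0))$ equals $0$ or $f-f(0)$ on $\Omega$. Otherwise its norm is at most $2\lambda+1\le3\lambda$. \qed

\subsubsection{Proof of Proposition~\ref{prop:calc}}
Lower semicontinuity holds by definition. The inequality in (a) follows by applying it to empirical means, which are almost surely equi-Lipschitz and converge on a countable dense set.

For a network, let $\pi_j$ be the total weight of the paths starting at $x_j$. Then (b) follows by induction over the neurons, with the path sum in place of $[f]$. For general $f$, take networks converging to $f$ with path sums at most $[f]$, and pass to a subsequence along which $\pi$ converges.

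For (c), normalize $\|f\|_\infty=\|g\|_\infty=1$. For $|t|\le2$ we have $t^2=2\int_0^2(\sigma(t-s)+\sigma(-t-s))\,ds$. Hence $[(f\pm g)^2]\le8\lambda([f]+[g])$, and we use $4fg=(f+g)^2-(f-g)^2$.

For (d), apply (a)--(c) to
\[
f\circ\Phi-f\circ\Psi=\sum_j(\Phi_j-\Psi_j)\int_0^1\partial_jf\big(\theta\Phi+(1-\theta)\Psi\big)\,d\theta .
\]
\qed

\subsubsection{Proof of Proposition~\ref{prop:approx}}
(i) Let $\cG$ consist of those $h\in L^2(\mu)$ which, for every real $m\ge1$, are within $m^{-\beta}$ of a network of size less than $m$. This set is symmetric, lies in the unit ball, and contains the inputs. Applying $\sigma$ adds one to the size, so $h\in\cG$ implies $\sigma(h)/2\in\cG$.

Let $f=\EE h$, where $h$ takes finitely many values in $\cG$. Let $h_k$ be the approximant for $m=2^k$, so that $h_0=0$ and $\|h_k-h_{k-1}\|\le3\cdot2^{-k\beta}$. For $1\le k\le K$, replace $\EE(h_k-h_{k-1})$ by the mean of $n_k=\lceil2^{(K-k)(\beta+1/2)}\rceil$ independent samples. The sum of these means has size at most $\sum_kn_k2^k\le C2^K$. Its expected distance to $f$ is at most
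\[
2^{-K\beta}+3\sum_{k\le K}2^{-k\beta}n_k^{-1/2}\le C2^{-K\beta}.
\]
Therefore the closed convex hull of $\cG$ lies in $C_\beta\cG$ for some $C_\beta\ge1$. This hull is then preserved by $f\mapsto\sigma(f)/(2C_\beta)$. So it contains the unit ball of $\cD^\lambda$ for $\lambda=2C_\beta$.

(ii) Let $\cF_0$ be the absolutely convex hull of the inputs, and $\cF_{k+1}$ that of $\cF_0\cup\sigma(\cF_k)/\lambda$. These sets increase, contain $0$, and have dense union in the unit ball. The contraction inequality gives $\rad_n(\cF_{k+1})\le\rad_n(\cF_0)+\frac12\rad_n(\cF_k)$. Massart's lemma gives $\rad_n(\cF_0)\le\sqrt{2\ln(2d+2)/n}$. \qed

\section{Linear and semilinear equations}\label{sec:linear}

\subsection{Direct and inverse regularity theorems}

Consider the diffusion $dX=b(X)\,dt+\Sigma(X)\,dW$, with any number of independent Brownian motions $W^a$. Its generator and semigroup are
\[
\cL=\tfrac12\tr(\Sigma\Sigma^T\nabla^2)+b\cdot\nabla,\qquad P_tg(x)=\EE\,g(X_t^x).
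\]
Solutions in this section are mild solutions of at most linear growth, that is, solutions of the Duhamel formula.

\begin{theorem}\label{thm:direct}
Assume that $\|b_i\|_{(0)}+\sum_a\|\Sigma_{ia}\|_{(2)}\le A$ for every $i$.
\begin{enumerate}
\item[(i)] There is $C=C(\lambda,A)$ such that, for all $g$ and all $t\ge0$,
\[
[P_tg]\le2e^{Ct}[g].
\]
If $\Sigma$ is constant, the assumption $[b]\le A$ alone gives $[P_tg]\le e^{At}[g]$.
\item[(ii)] Let $v$ solve the system $\partial_tv_\alpha+\cL v_\alpha+f_\alpha(x,v)=0$, $v(T)=g$, where $[f],[g]\le A$. Then $[v(t)]\le C(\lambda,A,T)$ on $[0,T]$.
\item[(iii)] Let $u$ solve $\partial_tu+\frac12\Delta u+H(x,u,\nabla u)=0$, $u(T)=g$, where $[H],[g]\le A$. Then $[u(t)]\le C(\lambda,A,T)$ on $[0,T]$.
\end{enumerate}
\end{theorem}

Only $\Sigma$ is required to be smooth. The functions $b$, $f$, $g$ and $H$ may be ReLU networks.

The substance of the theorem is (i) with variable $\Sigma$. An Euler step of length $h$ has seminorm $1+O(\sqrt h)$, so the bound obtained by composing $N$ steps is $e^{C\sqrt N}$, which diverges. In $L^2$ estimates the It\^o isometry removes this divergence. The following example shows that there is no substitute for it here.

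\begin{remark}
Let $dY=\tanh(x_{\lceil nt\rceil})\,dW$ on $(0,1]$, with $x\in\RR^n$ frozen and $Y_0=0$. At each time the coefficients satisfy the assumption of Theorem~\ref{thm:direct}. Yet $\EE|Y_1|=\big(\frac{2}{\pi n}\sum_i\tanh^2x_i\big)^{1/2}$ has $\Lip\ge\sqrt{2n/\pi}$. So a proof must use how the diffusion coefficients at different times are related.
\end{remark}

We argue pathwise. We adapt the discrete approach to rough differential equations of Davie \cite{Davie}, in the form of a composition of flow maps as in Bailleul \cite{Bailleul}. Since the largest of many Brownian increments grows with their number, we take moments before taking the maximum over coordinates. Proposition~\ref{prop:calc}(b) makes this possible.

There is also an inverse theorem. Call a family of seminorms $\|\cdot\|_*:C(\RR^d)\to[0,\infty]$, $d\ge1$, \emph{admissible} if it is lower semicontinuous under pointwise convergence, vanishes on constants, satisfies $\|x_i\|_*\le1$, and does not increase under linear substitutions $x\mapsto Mx$ with absolute row sums at most one.

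\begin{theorem}\label{thm:inverse}
Let $\|\cdot\|_*$ be admissible and let $\lambda\ge1$. Suppose that, in every dimension, $\|P_1g\|_*\le\lambda$ whenever $\Sigma=I$, $b$ is Lipschitz with $\max_i\|b_i\|_*\le1$, and $g=\sigma(w^Tx)$ with $\|w\|_1\le1$. Then $\|f\|_*\le[f]_\lambda$ for all $f$.
\end{theorem}

Each flow-induced seminorm satisfies this hypothesis for some $\lambda$, by Theorem~\ref{thm:direct}(i). Thus the flow-induced scale is the smallest one that carries a dimension-free parabolic theory.

\subsection{Failure of regularity in the Barron space}

Recall that $\|f\|_\cB$ is the infimum of $\EE|a|\|w\|_1$ over the representations $f(x)=\EE\,a\sigma(w^T\tilde x)$ on $\Omega$.

\begin{theorem}\label{thm:barron}
Let $d=2n$, $x=(y,z)$ and $0<T\le1/100$. Let $u$ solve
\[
\partial_tu+\tfrac12\Delta u+\sum_{i=1}^n\tanh(z_i)\,\partial_{y_i}u=0,\qquad
u(T)=\sigma\Big(\frac1n\sum_{i=1}^ny_i-\frac12\Big).
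\]
There is $c=c(T)>0$ such that $\|u(0)\|_\cB\ge e^{cd}$ for all large $d$.
\end{theorem}

The drift and the terminal value have Barron norm $O(1)$, and $[u(0)]=O(1)$ by Theorem~\ref{thm:direct}. The proof uses the trace norm method of communication complexity \cite{LS}. For separations between two and three layers outside the PDE setting, see \cite{ES}.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:direct}(i)}
If $\Sigma$ is constant, an Euler step $x\mapsto x+hb(x)+\Sigma\,\Delta W$ has seminorm at most $1+Ah$, and the claim follows from Proposition~\ref{prop:calc}(a),(b).

In general, the semigroup property reduces the claim to showing $[P_{h_0}g]\le2[g]$ for all $h_0\le h_*(\lambda,A)$. Constants below depend only on $\lambda$ and $A$. For a random map $\Phi$, put
\[
\mathsf S_p(\Phi)=\max_i\big\|\,\|\Phi^i\|_\infty\big\|_{L^p},\qquad
\mathsf F_p(\Phi)=\max_i\big\|\,[\Phi^i]\,\big\|_{L^p}.
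\]
If $\Psi$ and $\Phi$ are independent, then conditioning on $\Psi$, Proposition~\ref{prop:calc}(b) and Minkowski's inequality give
\begin{equation}\label{eq:indep}
\mathsf F_p(\Psi\circ\Phi)\le\mathsf F_p(\Psi)\,\mathsf F_p(\Phi).
\end{equation}

\emph{Step 1: the local approximation.} Write $W_{st}=W_t-W_s$ and $\WW^{ac}_{st}=\int_s^tW^a_{s\tau}\,dW^c_\tau$. Let $\Gamma_{iac}=\sum_j\Sigma_{ja}\partial_j\Sigma_{ic}$. Proposition~\ref{prop:calc}(c) gives $\sum_{a,c}\|\Gamma_{iac}\|_{(1)}\le C$. Define
\[
\psi_{st}(x)=x+\xi_{st}(x),\qquad
\xi^i_{st}=\sum_a\Sigma_{ia}W^a_{st}+\sum_{a,c}\Gamma_{iac}\WW^{ac}_{st}.
\]
Let $s<r<t$ with $r-s=t-r=h$. On an interval of length $h$, the $L^p$ norms of $W^a$ and $\WW^{ac}$ are at most $C\sqrt{ph}$ and $Cph$. Hence, for $p\ge1$ and $ph\le1$,
\begin{equation}\label{eq:xi}
\big\|\,\|\xi^i_{sr}\|_{(1)}\big\|_{L^p}+\big\|\,\|\xi^i_{rt}\|_{(1)}\big\|_{L^p}\le C\sqrt{ph}.
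\end{equation}
Consider the defect $E=\psi_{rt}\circ\psi_{sr}-\psi_{st}$, and abbreviate $\xi=\xi_{sr}$. The identity $\WW^{ac}_{st}=\WW^{ac}_{sr}+\WW^{ac}_{rt}+W^a_{sr}W^c_{rt}$ and Taylor's formula give
\begin{align*}
E^i={}&\sum_{c,j,k}W^c_{rt}\,\xi^j\xi^k\int_0^1(1-\theta)\,\partial_j\partial_k\Sigma_{ic}(x+\theta\xi)\,d\theta
+\sum_{c,j,a,a'}W^c_{rt}\,\WW^{aa'}_{sr}\,\partial_j\Sigma_{ic}\,\Gamma_{jaa'}\\
&+\sum_{a,c,j}\WW^{ac}_{rt}\,\xi^j\int_0^1\partial_j\Gamma_{iac}(x+\theta\xi)\,d\theta .
\end{align*}
The norm $\|\cdot\|_{(0)}$ is submultiplicative up to a constant, and
\[
\|f(\cdot+\theta\xi)\|_{(0)}\le\|f\|_{(0)}+\sum_l\pi_l(f)[\xi^l].
\]
So $\|E^i\|_{(0)}$ is bounded by a sum of products of at most four random factors, with deterministic coefficients of total mass at most $C$. H\"older's inequality and \eqref{eq:xi} yield
\begin{equation}\label{eq:defect}
\mathsf S_p(E)+\mathsf F_p(E)\le C(ph)^{3/2}\qquad\text{if }4ph\le1 .
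\end{equation}

\emph{Step 2: the dyadic recursion.} Let $h_n=2^{-n}h_0$ and fix $N$. On the dyadic subintervals of $[0,h_0]$ of length $h_N$, put $\phi_{st}=\psi_{st}+h_Nb$. On longer dyadic intervals, put $\phi_{st}=\phi_{rt}\circ\phi_{sr}$, where $r$ is the midpoint. The remainder $R_{st}=\phi_{st}-\psi_{st}$ satisfies
\begin{equation}\label{eq:rec}
R_{st}=R_{sr}+R_{rt}\circ\phi_{sr}+Q+E,\qquad
Q^i=\sum_jR^j_{sr}\int_0^1\partial_j\xi^i_{rt}(\psi_{sr}+\theta R_{sr})\,d\theta .
\end{equation}
The objects indexed by $sr$ are independent of those indexed by $rt$.

Choose the exponents
\[
q_n=4(n+1)^2,\qquad p_0=1,\qquad \frac1{p_{n-1}}=\frac1{p_n}+\frac1{q_n}.
\]
Then $p_n$ increases and stays in $[1,2]$. Take $h_*$ so small that $4q_nh_n\le1$ for all $n$. Let $\alpha_n$ and $\beta_n$ be the maxima of $\mathsf S_{q_n}(R)/h_n$ and $\mathsf F_{p_n}(R)/h_n$ over the dyadic intervals of length $h_n$. We have $\alpha_N,\beta_N\le A$.

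Take $h=h_n$ in \eqref{eq:rec}. Independence, \eqref{eq:xi} and \eqref{eq:defect} give
\[
\alpha_{n-1}\le\big(1+C\sqrt{q_nh_n}\big)\alpha_n+Cq_n^{3/2}\sqrt{h_n}.
\]
Since $\sum_nq_n^{3/2}2^{-n/2}<\infty$, we get $\alpha_n\le C$, uniformly in $n$ and $N$.

For the seminorms, \eqref{eq:indep} gives
\[
\mathsf F_{p_n}(R_{rt}\circ\phi_{sr})\le h_n\beta_n\big(1+C\sqrt{h_n}+h_n\beta_n\big).
\]
By Proposition~\ref{prop:calc},
\[
[Q^i]\le C\sum_j\Big(\|\partial_j\xi^i_{rt}\|_\infty[R^j_{sr}]
+\|R^j_{sr}\|_\infty\sum_k\pi_k(\partial_j\xi^i_{rt})\big([\psi^k_{sr}]+[R^k_{sr}]\big)\Big).
\]
Condition on $\xi_{rt}$, and apply H\"older's inequality with the exponents $q_n$ and $p_n$ to the last product. With \eqref{eq:xi}, this gives
\[
\mathsf F_{p_{n-1}}(Q)\le C\sqrt{h_n}\,\big(h_n\beta_n+h_n\alpha_n(C+h_n\beta_n)\big).
\]
Add the four terms in \eqref{eq:rec} and divide by $h_{n-1}=2h_n$. We obtain
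\[
\beta_{n-1}\le\beta_n+C\sqrt{h_n}\,(1+\beta_n)^2 .
\]
Decrease $h_*$ so that $C(A+2)^2\sum_n\sqrt{h_n}\le1$. Downward induction then gives $\beta_n\le A+1$ for all $n$. After decreasing $h_*$ once more,
\[
\mathsf F_1(\phi_{0h_0})\le1+C\sqrt{h_0}\le2 .
\]

\emph{Step 3: the limit.} By Proposition~\ref{prop:calc}, $[\EE\,g\circ\phi_{0h_0}]\le2[g]$ for every $N$. The map $\phi_{0h_0}$ is the Milstein scheme with $2^N$ steps. For fixed $d$ and $x$, it converges in $L^2$ to $X^x_{h_0}$. Indeed, each step differs from an Euler step by a martingale increment of size $O(h_N)$, and the coefficients are Lipschitz. Lower semicontinuity gives $[P_{h_0}g]\le2[g]$. \qed

\subsubsection{Proof of Theorem~\ref{thm:direct}(ii) and (iii)}
The nonlinearities are Lipschitz, so in each fixed dimension the Picard iterates of the Duhamel formula, started from zero, converge pointwise. It suffices to bound their seminorms.

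In (ii), $v^{k+1}(t)=P_{T-t}g+\int_t^TP_{s-t}f(\cdot,v^k(s))\,ds$. Put $n_k(t)=\max\{1,[v^k(t)]\}$. Part (i) gives $n_{k+1}(t)\le C+C\int_t^Tn_k$, so $n_k\le Ce^{CT}$.

In (iii), $P_\tau$ is the heat semigroup. We have $\partial_iP_\tau f=\tau^{-1}\EE\big(W^i_\tau f(\cdot+W_\tau)\big)$, so $[\partial_iP_\tau f]\le\tau^{-1/2}[f]$. Hence $n_k(t)=\max\{1,[u^k(t)],[\nabla u^k(t)]\}$ satisfies
\[
n_{k+1}(t)\le\frac{C}{\sqrt{T-t}}+C\int_t^T\frac{n_k(s)}{\sqrt{s-t}}\,ds .
\]
Iterating, $n_k(t)\le\sum_{j\ge1}C^j(T-t)^{j/2-1}/\Gamma(j/2)\le C(T-t)^{-1/2}$, where $\Gamma$ is Euler's function. Therefore $[u^{k+1}(t)]\le A+A\int_t^Tn_k\le C$. \qed

\subsubsection{Proof of Theorem~\ref{thm:inverse}}
Consider the functions $f$ on $\RR^d$ that are $1$-Lipschitz in the maximum norm and satisfy $\|f\|_*\le1$. They form a closed, convex, symmetric set containing the coordinates and the constants. We must show that $\|\sigma(f)\|_*\le\lambda$ for each such $f$.

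Introduce variables $x^{(1)},\dots,x^{(n)}\in\RR^d$ and $y_1,\dots,y_n\in\RR$, with means $\bar x$ and $\bar y$. Give each $y_i$ the drift $f(\bar x)$, give the other variables no drift, and let $g=\sigma(\bar y)$. By admissibility the hypothesis applies, so $\|P_1g\|_*\le\lambda$. Substitute $x^{(i)}=x$ and $y_i=0$. With independent standard Brownian motions $W$ and $B$, the result is
\[
\EE\,\sigma\Big(\int_0^1f(x+n^{-1/2}W_t)\,dt+n^{-1/2}B_1\Big).
\]
This function has seminorm at most $\lambda$, and it tends to $\sigma(f(x))$ as $n\to\infty$. \qed

\subsubsection{Proof of Theorem~\ref{thm:barron}}
Let $\mathbf 1$ be the all-one vector. With independent Brownian motions $B^j$ and $W^j$,
\[
u(0,s\mathbf 1,z)=\EE\,\sigma(s-\tfrac12+S),\qquad S=\frac1n\sum_j\zeta_j,\qquad
\zeta_j=B^j_T+\int_0^T\tanh(z_j+W^j_t)\,dt .
\]
Since $T\le1/100$, we have $\PP(|S|>\frac14)\le2\exp\big(-n(\frac14-T)^2/(2T)\big)\le2e^{-2n}$.

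We first extract a single frequency. Fix a smooth $\omega:\RR\to[0,1]$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. For $\theta\in(0,1)$, let $k(s)=\omega(s)e^{-\mathrm i\theta n(s-1/2)}$. Two integrations by parts give
\[
M(z):=\int_0^1k''(s)\,u(0,s\mathbf 1,z)\,ds=\EE\,k(\tfrac12-S).
\]
Thus $M(z)$ is within $2e^{-2n}$ of $\prod_j\chi(z_j)$, where
\[
\chi(z_j)=\EE e^{\mathrm i\theta\zeta_j}=1+\mathrm i\theta\,m(z_j)+O(\theta^2),\qquad
m(z)=\int_0^T\EE\tanh(z+W_t)\,dt .
\]
The function $\tanh''$ is odd and negative on $(0,\infty)$, and so are its Gaussian averages. Hence $\kappa=2m(\frac12)-m(0)-m(1)>0$.

Let $\mathbf K=(\chi(a+b))_{a,b\in\{0,1/2\}}$. The trace norm of this $2\times2$ matrix satisfies
\[
\|\mathbf K\|_{\tr}^2=\|\mathbf K\|_F^2+2|\det\mathbf K|=4+2\kappa\theta+O(\theta^2).
\]
Fix $\theta$, independent of $n$, so that $\|\mathbf K\|_{\tr}=2e^\gamma$ with $\gamma>0$. Comparing with $\mathbf K^{\otimes n}$, the matrix $\mathbf M=(M(a+b))_{a,b\in\{0,1/2\}^n}$ satisfies
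\begin{equation}\label{eq:trace}
\|\mathbf M\|_{\tr}\ge2^ne^{\gamma n}-2^{3n/2}\cdot2e^{-2n}\ge2^ne^{\gamma n}-1 .
\end{equation}

On the other hand, take a neuron $\sigma(w^T\tilde x)$ with $\|w\|_1\le1$. At $x=(s\mathbf 1,a+b)\in\Omega$ it equals $\sigma(p(a)+q(b))$, with argument in $[-1,1]$. On that interval $\sigma$ agrees with a periodic Lipschitz function, whose Fourier series converges absolutely. Each exponential gives a rank-one matrix of trace norm $2^n$. So the neuron gives a matrix of trace norm at most $C2^n$. Since $\int|k''|\le Cn^2$, it follows that $\|\mathbf M\|_{\tr}\le Cn^22^n\|u(0)\|_\cB$. Together with \eqref{eq:trace}, this proves the theorem. \qed

\section{Quasilinear systems and Hamilton--Jacobi--Bellman equations}\label{sec:quasi}

\subsection{A criterion for regularity}

We now let the drift depend on the solution. For an arbitrary constant matrix $\Sigma$, possibly zero, consider
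\begin{equation}\label{eq:quasi}
\partial_tv_\alpha+\tfrac12\tr(\Sigma\Sigma^T\nabla^2v_\alpha)+b(x,v)\cdot\nabla v_\alpha+f_\alpha(x,v)=0,\qquad v(T)=g .
\end{equation}
The gradient of a solution of $\partial_tu+\frac12\tr(\Sigma\Sigma^T\nabla^2u)+H(x,\nabla u)=0$ satisfies such a system, with $b=\nabla_pH$ and $f=\nabla_xH$. We normalize each component of $b$ and $f$, so $H$ itself may have norm of order $d$.

By a solution we mean a bounded measurable $v$, Lipschitz in $x$ uniformly in $t$, such that for all $(t,x)$
\[
v(t,x)=\EE\Big(g(X_T)+\int_t^Tf(X_s,v(s,X_s))\,ds\Big),
\]
where $X_t=x$ and $dX_s=b(X_s,v(s,X_s))\,ds+\Sigma\,dW_s$. By It\^o's formula, this includes bounded classical solutions with bounded gradient.

\begin{theorem}\label{thm:criterion}
Assume $\|b\|_{(1)},\|f\|_{(1)},\|g\|_{(1)}\le A$. Let $v$ solve \eqref{eq:quasi}, with $\Lip(v(t))\le K$ for all $t\in[0,T]$. Then
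\[
\sup_{0\le t\le T}\|v(t)\|_{(1)}\le C(\lambda,A,K,T).
\]
\end{theorem}

Since $\Lip(v)\le[v]$, the condition is also necessary. In a family of such systems of growing dimension, the flow-induced norms are bounded on $[0,T]$ if and only if the Lipschitz norms are.

The linear theory does not give this. It only says that $[v]$ grows at a rate of order $[v]^2$, a bound that blows up in finite time. The point is that the time of existence in the flow-induced space depends on $\Lip(v)$ and not on $[v]$. This comes from \eqref{eq:tame}, where the large norm is multiplied by a small uniform distance. The mechanism is modeled on Moser's tame estimates \cite{Moser} and on continuation criteria in Sobolev spaces such as \cite{BKM}. Continuing a forward--backward system by means of a Lipschitz bound is due to Delarue \cite{Delarue}.

\subsection{Convex control with many agents}

Let $d$ agents move according to $dX_s=a_s\,ds+\Sigma\,dW_s$, $X_t=x$, and let
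\[
u(t,x)=\inf_a\ \EE\Big(\int_t^T\big(\tfrac12|a_s|^2+F(X_s)\big)\,ds+G(X_T)\Big).
\]
The infimum is over square integrable adapted controls. The HJB equation is
\[
\partial_tu+\tfrac12\tr(\Sigma\Sigma^T\nabla^2u)-\tfrac12|\nabla u|^2+F=0,\qquad u(T)=G,
\]
and the optimal feedback of agent $i$ is $-\partial_iu$. Put $p_{ij}=\|\partial_i\partial_jF\|_\infty+\|\partial_i\partial_jG\|_\infty$.

\begin{theorem}\label{thm:hjb}
Let $F$ and $G$ be convex, with $\|\partial_iF\|_{(1)},\|\partial_iG\|_{(1)}\le A$ for all $i$. Assume one of the following:
\begin{enumerate}
\item[(a)] the agents are labeled by distinct points of $\mathbb Z^k$, and $p_{ij}\le Ae^{-|i-j|/A}$;
\item[(b)] $p_{ij}\le A/d$ for $i\ne j$.
\end{enumerate}
Then, for every $T$,
\[
\sup_{0\le t\le T}\ \max_i\|\partial_iu(t)\|_{(1)}\le C,
\]
where $C$ depends only on $\lambda$, $A$, $T$ and, in case (a), $k$.
\end{theorem}

No symmetry among the agents is assumed. For example, (b) covers the costs $d^{-1}\sum_{i,j}c_{ij}\log\cosh(x_i-x_j)$ with arbitrary $c_{ij}\in[0,1]$.

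The theorems hold for every $\lambda$, and so do their hypotheses for the data described after Proposition~\ref{prop:calc}. This has the following consequence.

\begin{corollary}\label{cor}
Suppose the hypotheses of Theorem~\ref{thm:direct}, \ref{thm:criterion} or \ref{thm:hjb} hold for every $\lambda$, with bounds on all the data independent of $d$. Let $w$ be a component of the solution at a time in $[0,T]$. In Theorem~\ref{thm:hjb}, let $w$ be $\partial_iu$ or $u/d$. Then, for every $\delta>0$, $\eps\in(0,1)$ and probability measure $\mu$ on $\Omega$, some network of size at most $C_\delta\,\eps^{-2-\delta}$ approximates $w$ within $\eps$ in $L^2(\mu)$. Moreover, $w-w(0)$ lies in a class that depends only on $d$ and those bounds, and has Rademacher complexity at most $C\sqrt{\ln(2d)/n}$.
\end{corollary}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:criterion}}
Put $c=4\lambda$, and choose $h$ so that $c^2(K+1)Ah=\frac12$. Let $t_1-h\le t\le t_1$, and suppose that $G=v(t_1)$ satisfies $\|G\|_{(1)}\le M$. We show that $\|v(t)\|_{(1)}\le C_M$, where $C_M$ denotes constants depending only on $\lambda$, $A$, $K$ and $M$. Since $h$ does not depend on $M$, the theorem follows after $\lceil T/h\rceil$ steps.

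\emph{Step 1: uniform convergence.} Consider adapted processes $Z=(X,Y)$ on $[t,t_1]$, viewed as functions of the starting point $x$ at time $t$. Norms are taken in $x$, and then maximized over components, times and Brownian paths. Let $\EE_s$ denote integration over the increments of $W$ after time $s$. It does not increase these norms. Starting from $Z^0_s=(x+\Sigma(W_s-W_t),0)$, define
\begin{align*}
X^{n+1}_s&=x+\Sigma(W_s-W_t)+\int_t^sb(Z^n_r)\,dr,\\
Y^{n+1}_s&=\EE_s\Big(G(X^{n+1}_{t_1})+\int_s^{t_1}f(Z^n_r)\,dr\Big).
\end{align*}
In the uniform distance this iteration has Lipschitz constant at most $(K+1)Ah\le\frac12$. By the Markov property, the process $Z_s=(X_s,v(s,X_s))$ is a fixed point. It lies at a finite distance from $Z^0$, so $Z^n\to Z$. The differences $\Delta^n=Z^{n+1}-Z^n$ satisfy $\|\Delta^n\|_\infty\le(M+1)2^{-n}$.

\emph{Step 2: the seminorm.} Let $e_n=[\Delta^n]$ and $S_n=1+e_0+\dots+e_n$. Since $[Z^0]\le1$, we have $e_0\le C_M$, and
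\[
[Z^n],\,[Z^{n+1}]\le S_n,\qquad [X^{n+2}]\le1+AhS_n\le2S_n .
\]
Apply \eqref{eq:tame} to $b$, $f$ and $G$, using $\Lip(G)\le K$. This gives
\begin{align*}
[X^{n+2}-X^{n+1}]&\le cAh\,e_n+C_M2^{-n}S_n,\\
[Y^{n+2}-Y^{n+1}]&\le cK\,[X^{n+2}-X^{n+1}]+cAh\,e_n+C_M2^{-n}S_n .
\end{align*}
By the choice of $h$, $e_{n+1}\le\frac12e_n+C_M2^{-n}S_n$. Consequently
\[
S_{n+1}+e_{n+1}=S_n+2e_{n+1}\le(1+C_M2^{-n})(S_n+e_n).
\]
The product of these factors converges, however large $M$ is. So $S_n\le C_M$, and $[Z]\le C_M$ by lower semicontinuity. Since $Y_t=v(t,x)$, we get $\|v(t)\|_{(0)}\le C_M$.

\emph{Step 3: the gradient.} For a matrix-valued process $J$, put
\[
|J|=\max_i\sum_j\sup\|J_{ij}\|_\infty,\qquad \langle J\rangle=\max_i\sum_j\sup\,[J_{ij}],
\]
with suprema over times and paths. Proposition~\ref{prop:calc}(c) gives
\[
|PJ|\le|P||J|,\qquad \langle PJ\rangle\le c\big(|P|\langle J\rangle+\langle P\rangle|J|\big).
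\]
The Jacobians $Db(Z)$, $Df(Z)$ and $DG(X_{t_1})$ have $|\cdot|$ at most $A$, $A$ and $K$. By Step 2, they have $\langle\cdot\rangle$ at most $C_M$.

The linearization of the fixed point equation is $J=J^0+\cM J$, where $J^0_s=(I,\EE_sDG(X_{t_1}))$ and
\[
(\cM J)^X_s=\int_t^sDb(Z_r)J_r\,dr,\qquad
(\cM J)^Y_s=\EE_s\Big(DG(X_{t_1})(\cM J)^X_{t_1}+\int_s^{t_1}Df(Z_r)J_r\,dr\Big).
\]
By the choice of $h$,
\[
|\cM J|\le\tfrac12|J|,\qquad\langle\cM J\rangle\le\tfrac12\langle J\rangle+C_M|J| .
\]
Hence $|\cM^nJ^0|+\langle\cM^nJ^0\rangle\le C_M(n+1)2^{-n}$, and $J=\sum_n\cM^nJ^0$ satisfies $|J|+\langle J\rangle\le C_M$.

Finally, $Z$ is Lipschitz in $x$, and $b$, $f$, $G$ have Lipschitz gradients. So the difference quotients of $Z$ with step $\eps$ solve the linearized equation up to a uniform error $O(\eps)$. Since $\cM$ is a contraction, they converge to $J$. Thus $\nabla v(t)=J^Y_t$, and $\|v(t)\|_{(1)}\le C_M$. \qed

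\subsubsection{Proof of Theorem~\ref{thm:hjb}}
We use the standard facts about this convex problem (see \cite{YZ}). The function $u(t,\cdot)$ is convex and semiconcave, hence $C^{1,1}$. The unique optimal control is $a=-Y$, where
\begin{equation}\label{eq:pontryagin}
Y_s=\EE_s\Big(\nabla G(X_T)+\int_s^T\nabla F(X_r)\,dr\Big)=\nabla u(s,X_s).
\end{equation}
In particular $|\partial_iu|\le A(1+T)$. Let $\chi$ be a smooth compactly supported function equal to the identity on that range. Then $v=\nabla u$ solves \eqref{eq:quasi} with $b_i=-\chi(v_i)$, $f=\nabla F$ and $g=\nabla G$. By Theorem~\ref{thm:criterion}, it remains to show that $\Lip(v(t))\le C$.

Fix $j$, and compare the optimal processes started from $x+\eps e_j$ and from $x$, where $e_j$ is the $j$-th unit vector. Let $\xi$ and $\eta$ be the difference quotients of $X$ and $Y$. Write $(I\eta)_s=\int_t^s\eta_r\,dr$. Then
\begin{equation}\label{eq:lin}
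\xi=e_j-I\eta,\qquad \eta_s=\EE_s\Big(\bar G\xi_T+\int_s^T\bar F_r\xi_r\,dr\Big).
\end{equation}
Here $\bar G$ and $\bar F_r$ are averages of Hessians. They are positive semidefinite, with entries bounded by $p_{il}$.

In the Hilbert space of square integrable adapted processes, \eqref{eq:lin} reads $(1+\cA)\eta=\rho$, where $\rho_s=\EE_s(\bar Ge_j+\int_s^T\bar F_re_j\,dr)$ and
\[
(\cA\eta,\eta')=\EE\Big((I\eta')_T\cdot\bar G(I\eta)_T+\int_t^T(I\eta')_r\cdot\bar F_r(I\eta)_r\,dr\Big).
\]
The operator $\cA$ is self-adjoint and nonnegative. Split the space according to the agents. The blocks satisfy $\|\cA_{il}\|\le Cp_{il}$ and $\|\rho_i\|\le Cp_{ij}$. We claim that $\|\eta_l\|\le q_{lj}$, for numbers $q_{lj}$ independent of $t$, $x$ and $\eps$, with $\sum_jq_{lj}\le C$.

In case (a) we use the argument of Combes and Thomas \cite{CT}. Let $\Lambda$ multiply component $i$ by $e^{\gamma|i-j|}$. The blocks of $\Lambda\cA\Lambda^{-1}-\cA$ have norm at most $Cp_{il}(e^{\gamma|i-l|}-1)$. By Schur's test, this operator has norm at most $\frac12$ for a small $\gamma=\gamma(A,T,k)\in(0,1/(2A))$. Since $\|(1+\cA)^{-1}\|\le1$, we get $\|\Lambda\eta\|\le2\|\Lambda\rho\|\le C$. So we may take $q_{lj}=Ce^{-\gamma|l-j|}$.

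In case (b), first $\|\eta\|\le\|\rho\|\le C$. Delete row $j$ and move column $j$ to the right-hand side. The remaining part of $\cA$ is nonnegative, and every component of the new right-hand side has norm at most $C/d$. Thus $\sum_{l\ne j}\|\eta_l\|^2\le C/d$, which gives $\sum_l\|\eta_l\|\le C$. For $i\ne j$, row $i$ now gives
\[
\|\eta_i\|\le\|(1+\cA_{ii})\eta_i\|\le\|\rho_i\|+\sum_{l\ne i}\|\cA_{il}\|\|\eta_l\|\le C/d .
\]
So we may take $q_{lj}=C(\delta_{lj}+1/d)$.

In both cases, \eqref{eq:lin} at $s=t$ yields $\|\partial_jv_i(t)\|_\infty\le C\sum_lp_{il}(\delta_{lj}+q_{lj})$. Summing over $j$ completes the proof. \qed

\subsubsection{Proof of Corollary~\ref{cor}}
The theorems bound $[w]_\lambda$ for every $\lambda$, except when $w=u/d$. In that case, on $\Omega$,
\[
w(x)-w(0)=\frac1d\sum_i\big(\sigma(x_i)-\sigma(x_i-1)\big)\int_0^1\partial_iu(t,\theta x)\,d\theta,
\]
and the right-hand side has bounded seminorm by Proposition~\ref{prop:calc}. Now apply Propositions~\ref{prop:link}(ii) and \ref{prop:approx}, with $\beta=1/(2+\delta)$. \qed

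\section{Concluding remarks}

The flow-induced spaces were introduced to describe what residual networks can approximate. Theorems~\ref{thm:direct} and \ref{thm:inverse} show that the same scale is singled out by a requirement from PDE theory: parabolic equations should act on it with constants independent of the dimension. Once the data lie in this scale, the a priori bounds on the approximation and estimation errors of the solution are of nearly Monte Carlo type.

Several questions remain. The constant in Theorem~\ref{thm:criterion} grows very rapidly with $KT$, and we have not tried to optimize it. We do not know whether that theorem extends to diffusion coefficients depending on $x$ or on the solution. Nor do we know whether the two derivatives of $\Sigma$ in Theorem~\ref{thm:direct} can be dropped under uniform ellipticity. Boundary value problems and fully nonlinear equations are not covered by our arguments.

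\end{document}
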